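\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[page]{appendix}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\mse}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Best Subset Selection over Arbitrary Candidate Classes:\\ Fixed-Design Lower Bounds and Optimality of Gaussian Designs}
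\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with $n$ observations when the support is known to belong to a class $\fS$ of $s$-element subsets. The subset separability that governs best subset selection can be controlled by a union bound at a cost of $L=\ln|\fS|$. We ask whether the shape of the class or the choice of design can lower this cost, and answer the question when $s$ is small compared with $n$ and $L$. For every class, every design with normalized columns and every selector, there are coefficients for which the missed signal has squared norm at least $\sigma^2(e^{(2-o(1))L/n}-1)$, on average over the supports. The same bound holds for the squared error of every estimator. Best subset selection under a Gaussian design attains the bound on the missed signal, so the Gaussian design is asymptotically optimal for all classes at once. We also show that the separability of a Gaussian design is $e^{-2L/n}$ to first order, whatever the class, and that no normalized design has separability at least $r$ at more than $(1+4/r)^{(1+o(1))n/2}$ supports.
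\end{abstract}

\section{Introduction}\label{sec:intro}

We study variable selection when the support is known to lie in a given list. The observations follow the linear model
\begin{equation}\label{eq:model}
Y=X\beta+W,\qquad X\in\RR^{n\times d},\qquad W\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
and $\beta$ vanishes outside an unknown member $\cS$ of a known class $\fS$ of $s$-element subsets of $[d]$. The class may contain all such subsets, or it may encode groups, hierarchies or other prior information. We assume nothing about its form, and write $L\coloneqq\ln|\fS|$. Best subset selection over the class returns
\begin{equation}\label{eq:bss}
\hS_{\fS}\in\underset{\cM\in\fS}{\arg\min}\ \min_{b\in\RR^s}\|Y-X_{\cM}b\|_2^2 .
\end{equation}

\citet{fedotov2026} bounds the error probability of best subset selection on a fixed design through a signal-free separability parameter $r_{\cS,n}(\fS)$, recalled in \eqref{eq:r} below. The logarithm of the number of candidates is absent from his sample size condition. It enters when separability has to be verified: under a Gaussian design he obtains separability of constant order once $n\gtrsim\max\{s,L\}$. He then describes two ways of paying less, a smaller class and a latent-factor design.

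These are upper bounds, and they raise a question. \emph{Is $L$ the true price of a candidate class, or do some classes and some designs pay less?} A saving seems plausible. A class whose members overlap heavily generates few distinct directions, and a design can be tailored to the class.

We show that, on average over the class, there is no saving even in the leading constant. Let $\risk(X,\hS)$ be the expected squared norm of the signal that a selector $\hS$ misses, maximized over the coefficients and averaged over $\cS\in\fS$. If $L/s\to\infty$ and $L=O(n)$, then for every sequence of classes
\begin{equation}\label{eq:main}
\inf_{X}\ \inf_{\hS}\ \risk(X,\hS)=(1+o(1))\,\sigma^2\big(|\fS|^{2/n}-1\big).
\end{equation}
The infima range over designs with columns of norm at most $\sqrt n$ and selectors of $s$ variables. The optimum is attained by \eqref{eq:bss} under a Gaussian design. For that design, in the same regime and for every $\cS\in\fS$,
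\begin{equation}\label{eq:main-r}
r_{\cS,n}(\fS)=(1+o_{\Pr}(1))\,|\fS|^{-2/n}.
\end{equation}

Upper bounds of order $s+L$ for general classes are well known in model selection and structured sparsity \citep{birge2001,baraniuk2010,huang2011}. Fixed-design analyses of best subset selection through signal-dependent margins include \citet{guo2020} and \citet{roy2023}. In the other direction, the Fano arguments of \citet{wainwright2009} and \citet{wang2010} extend to any class. They show only that some index is wrong, however, and that index may carry a negligible part of the signal. Lower bounds on estimation error are usually obtained by constructing a hard ensemble inside a particular model, such as graph-structured sparsity \citep{barik2017}.

The closest earlier results concern the unrestricted class. \citet{candes2013} prove that every design has worst-case squared error at least $c\,\sigma^2s\ln(d/s)/n$, with $c=1/128$ asymptotically. The constant $2$ is known for orthogonal designs \citep{donoho1992}, and for Gaussian designs with $s\ln d\ll n$ \citep{su2016}. \citet{verzelen2012} studies the best normalized design. He finds its risk up to a constant factor when $s\ln d\lesssim n$, and shows that the risk grows exponentially in $s\ln(d/s)/n$ when $s\ln d\gg n\ln n$. For a Gaussian design and binary coefficients, the signal strength on the right of \eqref{eq:main} is the all-or-nothing threshold of \citet{reeves2019}. The factor $|\fS|^{-2/n}$ is the Gaussian distortion-rate function. It appears for product classes in sparse regression codes \citep{venkataramanan2014}, and for the unrestricted class in the pure-noise problem of \citet{gamarnik2022}.

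Our contribution is a sharp lower bound that holds for every class and every normalized design, including the range $L\asymp n$ in which the risk is not linear in $L$. The difficulty is that the hard coefficients must adapt to both the class and the design. If all candidates share $s-1$ covariates, the signal must sit on the remaining one. Likewise, a design may protect some covariates at the expense of others. We therefore choose the coefficients one at a time, placing each at the point where its index just begins to be detectable. This resembles power allocation for successive decoding \citep{joseph2014}, used here against the decoder. We also borrow from \citet{liu2020} the use of reverse hypercontractivity in converse arguments.

Section~\ref{sec:setup} defines the separability parameter and the risks. Section~\ref{sec:fixed} gives the lower bounds for fixed designs, and Section~\ref{sec:random} treats Gaussian and latent-factor designs. The proofs are in the appendices.

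\subsection*{Notation}

We write $[d]=\{1,\ldots,d\}$. For $\cM\subseteq[d]$, $X_\cM$ and $\beta_\cM$ are the corresponding submatrix and subvector. The orthogonal projector onto $\col(X_\cM)$ is $\Pi_\cM$, and $\Pi_\cM^\perp=I_n-\Pi_\cM$. The pseudoinverse is $(\,\cdot\,)^+$. Unless a subscript says otherwise, expectations in the main text are over the noise and any randomization of the procedure.

\section{Setup}\label{sec:setup}

Throughout, $|\fS|\ge2$. A design is \emph{normalized} if $\|X_j\|_2^2\le n$ for all $j$. Following \citet{fedotov2026}, the separability of $\cS\in\fS$ is
\begin{equation}\label{eq:r}
r_{\cS,n}(\fS)\coloneqq\min_{\cC\in\fS\colon\cC\ne\cS}\lambda_{\min}\Big(\frac1nX_{\cS\setminus\cC}^T\Pi_\cC^\perp X_{\cS\setminus\cC}\Big).
\end{equation}
It is at most one for a normalized design.

A selector $\hS\subseteq[d]$ or an estimator $\hat\beta\in\RR^d$ is any measurable, possibly randomized, function of $Y$. It may use $X$, $\fS$ and $\sigma$. We define the missed signal and the squared error at a support by
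\[
\risk_\cS(X,\hS)\coloneqq\sup_{\supp\beta\subseteq\cS}\EE\|\beta_{\cS\setminus\hS}\|_2^2,
\qquad
\mse_\cS(X,\hat\beta)\coloneqq\sup_{\supp\beta\subseteq\cS}\EE\|\hat\beta-\beta\|_2^2 .
\]
Their averages over $\cS\in\fS$ are denoted by $\risk(X,\hS)$ and $\mse(X,\hat\beta)$. No lower bound can hold at one prescribed support, since a selector may always return it. A lower bound on the average is also a lower bound on the usual worst-case risk.

The missed signal is the loss that separability controls without any condition on the smallest coefficient. If \eqref{eq:bss} returns $\cC$, then $\|\Pi_\cC^\perp Y\|_2\le\|\Pi_\cS^\perp Y\|_2\le\|W\|_2$. Hence
\[
n\,r_{\cS,n}(\fS)\,\|\beta_{\cS\setminus\cC}\|_2^2\le\|\Pi_\cC^\perp X\beta\|_2^2\le4\|W\|_2^2,
\]
and so
\begin{equation}\label{eq:r-to-risk}
\risk_\cS(X,\hS_\fS)\le\frac{4\sigma^2}{r_{\cS,n}(\fS)} .
\end{equation}

Our theorems assume that $\min\{n,L\}\ge Ks$, where $K$ depends only on the desired accuracy. For the unrestricted class, this holds once $n/s$ and $d/s$ exceed a constant.

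\section{Fixed-design lower bounds}\label{sec:fixed}

The first lemma records two properties of a construction that attaches a coefficient vector to each support in the class. The number $V$ is the average of $n\|\beta\|_2^2/\sigma^2$ over these vectors. By part (a), the signals are strong enough to carry almost all the information about the support, which forces $V$ to be large. By part (b), they are nevertheless almost entirely missed. The proof is in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:construction}
Let $X$ be normalized and let $\kappa\in(0,1]$. There is a number $V\ge0$ such that the following hold, with $B\coloneqq s\ln(4+4V/s)$.
\begin{enumerate}
\item[(a)] For every $t\in(0,1)$,
\[
L\le\frac n2\ln\Big(1+\frac{V}{(1-t)n}\Big)+B+\frac{5s+4\kappa V}{t}.
\]
\item[(b)] For every integer $k\ge1$ and every selector with $|\hS|\le k$,
\[
\frac n{\sigma^2}\,\risk(X,\hS)\ge V-\frac1\kappa\Big(B+\ln\binom{s+k}{s}+s\Big).
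\]
\end{enumerate}
\end{lemma}

A suitable choice of $\kappa$ and $t$ makes all the correction terms small and gives our main result. The theorem and its two corollaries are proved in Appendix~\ref{app:theorem}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. If $\min\{n,L\}\ge Ks$, then for every normalized design and every selector with $|\hS|\le s/\varepsilon$,
\[
\risk(X,\hS)\ge\sigma^2\big(e^{2(1-\varepsilon)L/n}-1\big).
\]
\end{theorem}

One may take $K$ of order $\varepsilon^{-3}\ln(2/\varepsilon)$. The design may depend on the class in any way, and no eigenvalue or coherence condition is imposed. Since the selector may return more than $s$ variables, we can apply the theorem to the largest coordinates of an estimator.

\begin{corollary}\label{cor:mse}
For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, if $\min\{n,L\}\ge Ks$, then for every normalized design and every estimator,
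\[
\mse(X,\hat\beta)\ge\sigma^2\big(e^{2(1-\varepsilon)L/n}-1\big).
\]
\end{corollary}

Combining the theorem with \eqref{eq:r-to-risk} limits the number of supports that one design can separate.

\begin{corollary}\label{cor:count}
For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, if $n\ge Ks$, then for every class, every normalized design and every $r\in(0,1]$,
\[
\big|\{\cS\in\fS\colon r_{\cS,n}(\fS)\ge r\}\big|\le(1+4/r)^{(1+\varepsilon)n/2}.
\]
\end{corollary}

\begin{remark*}
\citet{candes2013} assume only that $\|X\|_F^2\le nd$. At least $\varepsilon d/(1+\varepsilon)$ columns then have squared norm at most $(1+\varepsilon)n$. Apply Corollary~\ref{cor:mse} to all $s$-element subsets of these columns, and use $e^x-1\ge x$. As $d/s\to\infty$, the worst-case squared error is at least $(2-o(1))\sigma^2s\ln(d/s)/n$, so their constant $1/128$ becomes $2$. The condition $n\ge Ks$ can be dropped here, because appending zero rows and rescaling leaves $\sigma^2/n$ unchanged.
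\end{remark*}

Corollary~\ref{cor:count} locates the combinatorial term in the fixed-design theorem of \citet{fedotov2026}. His sufficient condition has the form $n\,r_{\cS,n}\beta_{\min}^2\ge c\,\sigma^2\ell$, where $\beta_{\min}$ is the smallest nonzero magnitude in $\beta$ and $\ell$ is of order $\ln s+\ln(d-s)$. Suppose that $n\ge Ks$ and that the condition holds at half of all supports on some normalized design. Then
\[
n\ln\Big(1+\frac{4n\beta_{\min}^2}{c\,\sigma^2\ell}\Big)\ge\frac{2}{1+\varepsilon}\Big(\ln\binom ds-\ln2\Big).
\]
The log-combinatorial term is therefore contained in the separability parameter for every fixed design, at a typical support.

\section{Implications for random designs}\label{sec:random}

In this section a \emph{Gaussian design} is either a matrix with independent $\mathcal N(0,1)$ entries, or such a matrix with each column rescaled to norm $\sqrt n$. The results hold for both versions, and the second version is normalized.

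\subsection{Optimality of Gaussian designs}

Let $\hat\beta_\fS$ be the least squares fit on the subset selected by \eqref{eq:bss}. The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There is a universal constant $c_0$ with the following property. For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, if $\min\{n,L\}\ge Ks$ and $X$ is a Gaussian design, then for every $\cS\in\fS$,
\[
\EE_X\risk_\cS(X,\hS_\fS)\le\sigma^2\big(e^{2(1+\varepsilon)L/n}-1\big),
\qquad
\EE_X\mse_\cS(X,\hat\beta_\fS)\le c_0\,\sigma^2\big(e^{2(1+\varepsilon)L/n}-1\big).
\]
\end{theorem}

The supremum over the coefficients is taken after the design is drawn. Averaging over $\cS$ thus yields a deterministic normalized design that satisfies the first bound for $\risk$. Together with Theorem~\ref{thm:lower}, this proves \eqref{eq:main}. When $L/n\to\infty$ and $n/s\to\infty$, the logarithm of the optimal value of $\risk/\sigma^2$ is $(2+o(1))L/n$, and the same is true of $\mse/\sigma^2$.

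\subsection{Separability over restricted candidate classes}

We now show that the union bound over $\fS$ gives the correct separability for every class. The proof is in Appendix~\ref{app:law}.

\begin{theorem}\label{thm:law}
For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, if $\min\{n,L\}\ge Ks$ and $X$ is a Gaussian design, then for every $\cS\in\fS$,
\[
\Pr_X\Big\{\Big|\ln r_{\cS,n}(\fS)+\frac{2L}n\Big|\le\varepsilon\Big(1+\frac Ln\Big)\Big\}\ge1-\varepsilon .
\]
\end{theorem}

This implies \eqref{eq:main-r}. When $L/s\to\infty$, separability reaches a fixed level $r\in(0,1)$ at the sample size $n\sim2L/\ln(1/r)$. To first order, $N$ disjoint supports are exactly as separable as $N$ supports that share $s-1$ covariates.

The theorem also shows that the exponent $n/2$ in Corollary~\ref{cor:count} cannot be lowered. A Gaussian design separates most members of any class at a level close to $|\fS|^{-2/n}$.

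\subsection{Latent-factor designs}

The results of Section~\ref{sec:fixed} hold for each realization of a random design once its columns are normalized. In particular, they apply to the latent-factor model of \citet{fedotov2026}. There the inactive covariates lie in a $v$-dimensional space, and the true support is well separated with $n$ of order $s+v$.

Corollary~\ref{cor:count} shows that such a saving is confined to few supports. If $n\ge Ks$, only $e^{O(n)}$ supports can have separability of constant order. This is a vanishing fraction of all supports when $n\ll s\ln(d/s)$. A structured design can therefore help at supports aligned with its structure, but by Theorem~\ref{thm:lower} it cannot improve on the Gaussian design on average.

\section{Conclusion}

When $s$ is small compared with $n$ and $\ln|\fS|$, the size of a candidate class determines both its separability under a Gaussian design and the smallest missed signal achievable by any design. The pattern of overlaps among the candidates has no first-order effect on either quantity, although it does matter for exact recovery under a minimum-signal condition.

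Three gaps remain. For squared error, our upper bound exceeds the lower bound by a constant factor. Our upper bounds concern each fixed support, and hence the average over supports, so we have not determined the best design for the worst support when $L\asymp n$. Finally, we do not know the best constant that can replace $4$ in Corollary~\ref{cor:count}.

\begin{thebibliography}{99}\small

\bibitem[Baraniuk et al.(2010)]{baraniuk2010}
R.~Baraniuk, V.~Cevher, M.~Duarte and C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem[Barik et al.(2017)]{barik2017}
A.~Barik, J.~Honorio and M.~Tawarmalani. Information theoretic limits for linear prediction with graph-structured sparsity. arXiv:1701.07895, 2017.

\bibitem[Birg\'e and Massart(2001)]{birge2001}
L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 2001.

\bibitem[Borell(1982)]{borell1982}
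C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.

\bibitem[Cand\`es and Davenport(2013)]{candes2013}
E.~Cand\`es and M.~Davenport. How well can we estimate a sparse vector? \emph{Appl. Comput. Harmon. Anal.} 34, 2013.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[Donoho et al.(1992)]{donoho1992}
D.~Donoho, I.~Johnstone, J.~Hoch and A.~Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 1992.

\bibitem[Erd\H{o}s and Kleitman(1968)]{erdos1968}
P.~Erd\H{o}s and D.~Kleitman. On coloring graphs to maximize the proportion of multicolored $k$-edges. \emph{J. Combin. Theory} 5, 1968.

\bibitem[Fedotov(2026)]{fedotov2026}
M.~Fedotov. Best subset selection in linear regression: fixed-design error bounds and insights for random designs. arXiv preprint, July 2026.

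\bibitem[Gamarnik and Zadik(2022)]{gamarnik2022}
D.~Gamarnik and I.~Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \emph{Ann. Statist.} 50, 2022.

\bibitem[Guo et al.(2020)]{guo2020}
Y.~Guo, Z.~Zhu and J.~Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

\bibitem[Huang et al.(2011)]{huang2011}
J.~Huang, T.~Zhang and D.~Metaxas. Learning with structured sparsity. \emph{J. Mach. Learn. Res.} 12, 2011.

\bibitem[Joseph and Barron(2014)]{joseph2014}
A.~Joseph and A.~Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem[Liu et al.(2020)]{liu2020}
J.~Liu, R.~van Handel and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} 2, 2020. arXiv:1812.10129.

\bibitem[Reeves et al.(2019)]{reeves2019}
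G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}, 2019.

\bibitem[Roy et al.(2023)]{roy2023}
S.~Roy, A.~Tewari and Z.~Zhu. Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259, 2023.

\bibitem[Su and Cand\`es(2016)]{su2016}
W.~Su and E.~Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 2016.

\bibitem[Venkataramanan et al.(2014)]{venkataramanan2014}
R.~Venkataramanan, T.~Sarkar and S.~Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Verzelen(2012)]{verzelen2012}
N.~Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.} 6, 2012.

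\bibitem[Wainwright(2009)]{wainwright2009}
M.~Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 2009.

\bibitem[Wang et al.(2010)]{wang2010}
W.~Wang, M.~Wainwright and K.~Ramchandran. Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\end{thebibliography}

\newpage
\begin{appendices}

\section{Additional notation}

In the proofs we take $\sigma=1$, which loses no generality. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\sigma_{\min}$, $\sigma_{\max}$ for the extreme singular values. The standard Gaussian density on $\RR^n$ is $\phi$. Entropy and mutual information, in nats, are $H$ and $I$. We repeatedly use the following consequence of convexity. For $x\ge0$,
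\begin{equation}\label{eq:convex}
a(e^x-1)\ge e^{ax}-1\quad\text{if }0\le a\le1,
\qquad
a(e^x-1)\le e^{ax}-1\quad\text{if }a\ge1 .
\end{equation}

\section{Proof of Lemma~\ref{lem:construction}}\label{app:lemma}

Put $x_j=X_j/\sqrt n$, so that $\|x_j\|\le1$. List each $\cS\in\fS$ in increasing order as $j_1<\cdots<j_s$, and write $j_{<i}=(j_1,\ldots,j_{i-1})$. We use coefficients $\beta_{j_i}=z_i/\sqrt n$ with $z\in\mathbb Z^s$, for which $Y=W+\sum_iz_ix_{j_i}$.

\subsection{Construction of the coefficients}

We first fix a reference distribution $\QQ$. Measuring detectability under $\QQ$, rather than under the distribution being constructed, keeps the construction from being circular.

Let $\mu$ be the distribution on $\mathbb Z$ proportional to $(1+a^2)^{-1}$. Its normalizing sum is $\pi\coth\pi<4$, so $\mu(a)\ge1/(4+4a^2)$. Under $\QQ$, the variables $\cS,z_1,\ldots,z_s,W$ are independent, with $\cS$ uniform on $\fS$, $z_i\sim\mu$ and $W\sim\mathcal N(0,I_n)$. Define
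\[
Y_i\coloneqq Y-\sum_{l<i}z_lx_{j_l}=W+\sum_{l\ge i}z_lx_{j_l},
\qquad
q_i(j\mid j_{<i},y)\coloneqq\QQ\{j_i=j\mid j_{<i},\,Y_i=y\}.
\]
Here $q_i$ is given for every $y$ by Bayes' formula. It is positive exactly when $(j_{<i},j)$ begins a member of $\fS$. Because $z_{<i}$ is independent of $(\cS,Y_i)$ under $\QQ$,
\begin{equation}\label{eq:posterior}
\QQ\{j_i=j\mid Y,j_{<i},z_{<i}\}=q_i(j\mid j_{<i},Y_i).
\end{equation}

Now fix $\cS\in\fS$. We define integers $z_s^*,z_{s-1}^*,\ldots,z_1^*$ in this order, and write $u_i=\sum_{l\ge i}z_l^*x_{j_l}$, with $u_{s+1}=0$. At step $i$, choose a sign $e_i\in\{-1,1\}$ with $e_i\langle x_{j_i},u_{i+1}\rangle\le0$. For integers $a\ge0$, set
\[
g_i(a)\coloneqq\EE_W\,q_i\big(j_i\mid j_{<i},\,W+ae_ix_{j_i}+u_{i+1}\big).
\]
Let $a_i$ be the smallest integer $a\ge0$ for which $g_i(a+1)>e^{-\kappa(a+1)^2}$, and put $z_i^*=e_ia_i$.

Such an integer exists. In Bayes' formula for $q_i$, the denominator is at most $\phi(0)$. In the numerator, keep only the term that corresponds to $\cS$ and the coefficients $(ae_i,z^*_{i+1},\ldots,z^*_s)$. This gives
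\[
g_i(a)\ge\frac{\mu(a)}{|\fS|}\,\prod_{l>i}\mu(z_l^*)\,\frac{\EE\phi(W)}{\phi(0)},
\]
which decays only polynomially in $a$.

The construction has three properties:
\begin{equation}\label{eq:properties}
\|u_1\|^2\le\sum_ia_i^2,
\qquad
g_i(a_i)\le e^{-\kappa a_i^2},
\qquad
\ln\frac1{g_i(a_i)}\le5+4\kappa a_i^2 .
\end{equation}
The first holds because the choice of sign gives $\|u_i\|^2\le\|u_{i+1}\|^2+a_i^2$. The second is trivial if $a_i=0$, and otherwise follows from the minimality of $a_i$. For the third, let
\[
f_i(w)\coloneqq q_i(j_i\mid j_{<i},w+u_i)\in(0,1],\qquad h=e_ix_{j_i},
\]
so that $\EE f_i(W)=g_i(a_i)$. A Gaussian change of measure and the Cauchy--Schwarz inequality give
\[
e^{-\kappa(a_i+1)^2}<g_i(a_i+1)=\EE\big[f_i(W)e^{\langle h,W\rangle-\|h\|^2/2}\big]
\le\big(e^{\|h\|^2}\,\EE f_i(W)^2\big)^{1/2}\le\big(e\,g_i(a_i)\big)^{1/2}.
\]
Thus $\ln(1/g_i(a_i))\le1+2\kappa(a_i+1)^2\le5+4\kappa a_i^2$, since $\kappa\le1$.

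Let $\Pr$ be the distribution under which $\cS$ is uniform on $\fS$, $z=z^*(\cS)$, and $W\sim\mathcal N(0,I_n)$ is independent of $\cS$. Define $V\coloneqq\EE_\Pr\sum_ia_i^2$. By Jensen's inequality, the relative entropy between the two laws of $(\cS,z,W)$ satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}(\Pr\,\|\,\QQ)=\EE_\Pr\sum_i\ln\frac1{\mu(z_i^*)}\le s\ln(4+4V/s)=B .
\end{equation}

\subsection{Proof of part (a)}

Under $\Pr$, consider the less noisy observation $\widetilde Y=u_1+\sqrt{1-t}\,W$. We have $\EE_\Pr\|u_1\|^2\le V$ by \eqref{eq:properties}. The Gaussian distribution maximizes entropy for a given second moment, so
\begin{equation}\label{eq:capacity}
I(\cS;\widetilde Y)\le\frac n2\ln\Big(1+\frac V{(1-t)n}\Big).
\end{equation}

To bound $H(\cS\mid\widetilde Y)$, let $W'\sim\mathcal N(0,I_n)$ and define
\[
\tilde q_i(j\mid j_{<i},y)\coloneqq\EE_{W'}\,q_i(j\mid j_{<i},y+\sqrt t\,W'),
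\qquad
p(\cS,z\mid y)\coloneqq\prod_{i=1}^s\tilde q_i\Big(j_i\,\Big|\,j_{<i},\,y-\sum_{l<i}z_lx_{j_l}\Big)\mu(z_i).
\]
For each $y$, this is a probability distribution on $\fS\times\mathbb Z^s$, since it generates $j_1,z_1,j_2,z_2,\ldots$ sequentially. Gibbs' inequality therefore gives
\[
H(\cS\mid\widetilde Y)\le-\EE_\Pr\ln p\big(\cS,z^*(\cS)\mid\widetilde Y\big).
\]
The factors $\mu(z_i^*)$ contribute at most $B$, by \eqref{eq:KL}. Given $\cS$, the factor $\tilde q_i$ equals $\EE_{W'}f_i(\sqrt{1-t}\,W+\sqrt t\,W')$. Apply Lemma~\ref{lem:borell}, then $f_i^t\ge f_i$, and then \eqref{eq:properties}:
\[
-\EE_W\ln\EE_{W'}f_i\big(\sqrt{1-t}\,W+\sqrt t\,W'\big)
\le-\frac1t\ln\EE f_i(W)^t
\le\frac1t\ln\frac1{g_i(a_i)}
\le\frac{5+4\kappa a_i^2}t .
\]
Summing over $i$ and averaging over $\cS$ gives $H(\cS\mid\widetilde Y)\le B+(5s+4\kappa V)/t$. Part (a) follows from \eqref{eq:capacity} and $L=I(\cS;\widetilde Y)+H(\cS\mid\widetilde Y)$.

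\subsection{Proof of part (b)}

Any randomization used by the selector is independent of $(\cS,z,W)$ and has the same law under $\Pr$ and $\QQ$. Put
\[
Q_i\coloneqq q_i(j_i\mid j_{<i},Y_i),\qquad M\coloneqq\prod_{i\colon j_i\in\hS}Q_i^{-1}.
\]
We claim that $\EE_\QQ M\le\binom{s+k}s$.

List $\hS$ as $b_1<b_2<\cdots$. For $A\subseteq[s]$ and a strictly increasing map $\pi\colon A\to[k]$, define
\[
M_{A,\pi}\coloneqq\prod_{i\in A}\frac{\ind\{j_i=b_{\pi(i)}\}}{Q_i},
\]
where the indicator is zero if $\pi(i)>|\hS|$. Let $\mathcal G_i$ be the $\sigma$-field generated by $(Y,\hS,j_{\le i},z_{\le i})$. The factor with index $i$ is $\mathcal G_i$-measurable. By \eqref{eq:posterior}, its conditional $\QQ$-expectation given $\mathcal G_{i-1}$ is at most one. Hence $\EE_\QQ M_{A,\pi}\le1$. At every outcome, $M$ equals one of the $M_{A,\pi}$, and the number of pairs $(A,\pi)$ is $\sum_m\binom sm\binom km=\binom{s+k}s$. This proves the claim.

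The variational formula for relative entropy and \eqref{eq:KL} now give
\begin{equation}\label{eq:DV}
\EE_\Pr\sum_i\ind\{j_i\in\hS\}\ln\frac1{Q_i}=\EE_\Pr\ln M\le\mathrm{KL}(\Pr\,\|\,\QQ)+\ln\EE_\QQ M\le B+\ln\binom{s+k}s .
\end{equation}
Let $p_i=\Pr\{j_i\in\hS\mid\cS\}$, and note that $\EE_\Pr[Q_i\mid\cS]=g_i(a_i)$. Jensen's inequality on the event $\{j_i\in\hS\}$, followed by \eqref{eq:properties} and $p_i\ln p_i\ge-1$, gives
\[
\EE_\Pr\Big[\ind\{j_i\in\hS\}\ln\frac1{Q_i}\,\Big|\,\cS\Big]\ge p_i\ln\frac{p_i}{g_i(a_i)}\ge\kappa a_i^2p_i-1 .
\]
Substituting in \eqref{eq:DV}, we obtain $\kappa\,\EE_\Pr\sum_ia_i^2p_i\le B+\ln\binom{s+k}s+s$. Finally, evaluating each $\risk_\cS$ at the coefficients $z^*(\cS)/\sqrt n$ shows that
\[
n\,\risk(X,\hS)\ge\EE_\Pr\sum_ia_i^2(1-p_i)=V-\EE_\Pr\sum_ia_i^2p_i .
\]
This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:lower} and its corollaries}\label{app:theorem}

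\subsection{Proof of Theorem~\ref{thm:lower}}

Set $t=\varepsilon/4$ and $k=\lfloor s/\varepsilon\rfloor$, and define
\[
V_0\coloneqq(1-t)\,n\big(e^{2(1-t)L/n}-1\big),
\qquad
\kappa\coloneqq\frac{t^2L}{8V_0},
\qquad
D(v)\coloneqq s\ln\Big(4+\frac{4v}s\Big)+\ln\binom{s+k}s+5s .
\]
Since $V_0\ge2(1-t)^2L\ge L$, we have $\kappa\le1$. Also $V_0\le2Le^{2L/n}$ and $\ln\binom{s+k}s\le s\ln(e+e/\varepsilon)$. Therefore
\[
\frac{D(V_0)}L\le\frac sL\ln\Big(4+\frac{8L}s\Big)+\frac{2s}n+\frac sL\big(\ln(e+e/\varepsilon)+5\big)
\le\frac{\ln(4+8K)+\ln(e+e/\varepsilon)+7}K .
\]
Choose $K$ so that the right side is at most $t^3/8$.

Let $V$ be given by Lemma~\ref{lem:construction}. If $V\le V_0$, then part (a) yields
\[
L\le(1-t)L+\frac{D(V_0)}t+\frac{4\kappa V_0}t\le\Big(1-t+\frac{t^2}8+\frac t2\Big)L<L,
\]
which is impossible. So $V>V_0$. The function $D$ is concave and positive at zero, so $D(v)/v$ is decreasing. Hence
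\[
\frac{D(V)}\kappa\le V\,\frac{D(V_0)}{\kappa V_0}=V\,\frac{8D(V_0)}{t^2L}\le tV .
\]
Part (b) and \eqref{eq:convex} now give
\[
\risk(X,\hS)\ge\frac{(1-t)V_0}n=(1-t)^2\big(e^{2(1-t)L/n}-1\big)\ge e^{2(1-t)^3L/n}-1 .
\]
Since $(1-t)^3\ge1-\varepsilon$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:mse}}

Let $k=\lceil2s/\varepsilon\rceil\le3s/\varepsilon$. Let $\hS$ index the $k$ largest magnitudes in $\hat\beta$, or put $\hS=[d]$ if $k\ge d$. We claim that
\[
\|\beta_{\cS\setminus\hS}\|^2\le\frac k{k-s}\,\|\hat\beta-\beta\|^2 .
\]
This is trivial if $k\ge d$. Otherwise, let $\tau$ be the $k$th largest magnitude. Then
\[
\|\beta_{\cS\setminus\hS}\|\le\|(\hat\beta-\beta)_{\cS\setminus\hS}\|+\sqrt s\,\tau,
\qquad
\|(\hat\beta-\beta)_{\hS\setminus\cS}\|\ge\sqrt{k-s}\,\tau,
\]
and the claim follows from the Cauchy--Schwarz inequality. Thus $\mse(X,\hat\beta)\ge(1-\varepsilon/2)\,\risk(X,\hS)$. Apply Theorem~\ref{thm:lower} with $\varepsilon/3$, and then \eqref{eq:convex}. \qed

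\subsection{Proof of Corollary~\ref{cor:count}}

Let $K'$ be the constant of Theorem~\ref{thm:lower} for the accuracy $\varepsilon/(1+\varepsilon)$, and put $K=2K'$. Let $\mathfrak T$ be the family being counted. If $\ln|\mathfrak T|<K's$, then $\ln|\mathfrak T|<n/2\le(n/2)\ln(1+4/r)$, and we are done.

Otherwise, apply Theorem~\ref{thm:lower} to the class $\mathfrak T$ and the selector $\hS_{\mathfrak T}$. Every $\cS\in\mathfrak T$ has $r_{\cS,n}(\mathfrak T)\ge r_{\cS,n}(\fS)\ge r$, so \eqref{eq:r-to-risk} gives
\[
\exp\Big\{\frac{2\ln|\mathfrak T|}{(1+\varepsilon)n}\Big\}-1\le\frac4r .
\]
Rearranging completes the proof. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $\cS\in\fS$. For a subspace $E\subseteq\RR^n$, define
\begin{equation}\label{eq:T}
T(E)\coloneqq\max_{\cC\in\fS\colon\cC\ne\cS}\ \max_{u\in E\setminus\{0\}}\frac{\|\Pi_{\cC\setminus\cS}u\|^2}{\|\Pi^\perp_{\cC\setminus\cS}u\|^2} .
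\end{equation}
For a given $E$, it depends only on the columns outside $\cS$. By rotational invariance, its law depends on $E$ only through $\dim E$. Consequently $T\coloneqq T(\col(X_\cS,W))$ is independent of $(X_\cS,W)$.

\paragraph{Missed signal.}
Suppose that \eqref{eq:bss} returns $\cC\ne\cS$, with fit $\hat\beta$. Put $\cF=\cC\setminus\cS$, $\theta=(\beta-\hat\beta)_\cS$ and $u=X_\cS\theta+W$. Then $Y-X\hat\beta=u-X_\cF\hat\beta_\cF$, so
\[
\|\Pi_\cF^\perp u\|\le\|Y-X\hat\beta\|\le\|\Pi_\cS^\perp W\| .
\]
It follows that
\[
\|X_\cS\theta+\Pi_\cS W\|^2+\|\Pi_\cS^\perp W\|^2=\|u\|^2\le(1+T)\|\Pi_\cF^\perp u\|^2\le(1+T)\|\Pi_\cS^\perp W\|^2 .
\]
Since $\theta$ agrees with $\beta$ on $\cS\setminus\cC$, we obtain, simultaneously for all $\beta$ supported in $\cS$,
\[
\|\beta_{\cS\setminus\hS_\fS}\|\le\|X_\cS^+\|\,\big(\sqrt T\,\|\Pi_\cS^\perp W\|+\|\Pi_\cS W\|\big).
\]
The four random variables on the right are independent. The two squared norms involving $W$ have means $n-s$ and $s$.

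Fix $\delta\in(0,1)$. For large $K$, Lemma~\ref{lem:angle} gives $\EE T\le T_0\coloneqq e^{2(1+\delta)L/n}-1$, and Lemma~\ref{lem:inverse}(a) gives $n\,\EE\|X_\cS^+\|^2\le1+\delta$. Also $s\le L/K\le nT_0/K$. By Minkowski's inequality,
\[
\EE_X\risk_\cS(X,\hS_\fS)\le\frac{1+\delta}n\big(\sqrt{nT_0}+\sqrt s\big)^2\le(1+\delta)(1+K^{-1/2})^2\,T_0 .
\]
The first bound follows from \eqref{eq:convex} on taking $\delta$ small and $K$ large.

\paragraph{Squared error.}
Let $\cC$ be the selected subset. Expanding $\|Y-X\hat\beta_\fS\|^2\le\|W\|^2$ gives $\|X(\hat\beta_\fS-\beta)\|\le2\|\Pi_{\cS\cup\cC}W\|$. Therefore
\[
\mse_\cS(X,\hat\beta_\fS)\le4\max_{\cC\in\fS}\|X^+_{\cS\cup\cC}\|^2\cdot\EE_W\max_{\cC\in\fS}\|\Pi_{\cS\cup\cC}W\|^2 .
\]
The last expectation is at most $n$. Since $\EE e^{\chi^2_{2s}/4}=2^s$, it is also at most $4(L+s\ln2)\le8L$. Lemma~\ref{lem:inverse}(b) then bounds $\EE_X\mse_\cS$ by a universal multiple of $\min\{1,x\}\,e^x$, where $x=2(1+\varepsilon)L/n$. To finish, use $\min\{1,x\}\,e^x\le2(e^x-1)$. \qed

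\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

Fix a small $\delta>0$. By Lemma~\ref{lem:standard}(c), for either version of the design, all eigenvalues of $X_\cS^TX_\cS/n$ lie in $[e^{-\delta},e^\delta]$ with probability tending to one as $K\to\infty$. For the rescaled version, note that each original column norm lies between the extreme singular values of the original submatrix.

\paragraph{Lower bound on separability.}
Let $\cC\ne\cS$, and let $\theta$ be a unit vector indexed by $\cS\setminus\cC$. With $T=T(\col(X_\cS))$ as in \eqref{eq:T},
\[
\|\Pi_\cC^\perp X_{\cS\setminus\cC}\theta\|^2
=\min_\gamma\|\Pi^\perp_{\cC\setminus\cS}(X_{\cS\setminus\cC}\theta-X_{\cS\cap\cC}\gamma)\|^2
\ge\frac{\sigma_{\min}^2(X_\cS)}{1+T}.
\]
By Lemma~\ref{lem:angle}, $\ln r_{\cS,n}(\fS)\ge-\delta-2(1+\delta)L/n$ with probability at least $1-2\delta$ when $K$ is large.

\paragraph{Upper bound on separability.}
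We construct a competitor greedily, as in the encoder of \citet{venkataramanan2014}, but weight each choice by its number of completions.

Some $i_0\in\cS$ is omitted by at least $(|\fS|-1)/s$ competitors. Following \citet{erdos1968}, color $[d]$ independently and uniformly with $s$ colors. A given $s$-element set receives all colors with probability $s!/s^s\ge e^{-s}$. Hence there are a coloring and a subclass $\fS_1$ with
\[
|\fS_1|\ge\frac{e^{L-s}}{2s}\ge e^{L-2s}
\]
whose members omit $i_0$ and contain one index of each color. Fix them, and list each member by color as $(j_1,\ldots,j_s)$.

The squared sine of the angle between a column and an independent nonzero vector has the law of $\chi^2_{n-1}/(\chi^2_{n-1}+g^2)$, where $g\sim\mathcal N(0,1)$ is independent of $\chi^2_{n-1}$. Let $\Psi$ be its distribution function. There is $c_\delta\in(0,1]$ such that $\Pr\{g^2\ge v\}\ge c_\delta e^{-(1+\delta)v/2}$ for all $v\ge0$. For $x\in(0,1]$ and $\tau=(1-x)/x$, this gives
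\begin{equation}\label{eq:Psi}
\Psi(x)=\Pr\{g^2\ge\tau\chi^2_{n-1}\}\ge c_\delta\big(1+(1+\delta)\tau\big)^{-(n-1)/2}\ge c_\delta\,x^{(1+\delta)n/2}.
\end{equation}

Start from $y_0=X_{i_0}$. At step $l$, the prefix $j_{<l}$ and the residual $y_{l-1}$ are determined by $X_{i_0}$ and the columns of colors less than $l$. We refer to these columns as the past. Let $N_{l-1}$ be the number of members of $\fS_1$ that extend $j_{<l}$, and let $N(j)$ be the number that extend $(j_{<l},j)$. For each $j$ with $N(j)>0$, let $\xi_j$ be the squared sine of the angle between $X_j$ and $y_{l-1}$. Given the past, the variables $U_j=\Psi(\xi_j)$ are independent and uniform on $[0,1]$.

Choose $j_l$ to minimize $U_j/N(j)$, and set $y_l=\Pi^\perp_{\{j_l\}}y_{l-1}$ and $N_l=N(j_l)$. The variable $Z_l\coloneqq U_{j_l}N_{l-1}/N_l$ satisfies
\[
\Pr\{Z_l>x\mid\text{past}\}=\prod_j\Big(1-\frac{xN(j)}{N_{l-1}}\Big)_+\le e^{-x}.
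\]
Its conditional mean is therefore at most one, and $\EE\prod_lZ_l\le1$. We have $N_0=|\fS_1|$ and $N_s=1$. By Markov's inequality, with probability at least $1-e^{-\delta L}$,
\[
\prod_lU_{j_l}=\frac{\prod_lZ_l}{|\fS_1|}\le e^{-(1-\delta)L+2s}.
\]

Let $\cC=\{j_1,\ldots,j_s\}\in\fS_1$. Then $y_s-X_{i_0}\in\col(X_\cC)$ and $i_0\in\cS\setminus\cC$. The smallest eigenvalue of a symmetric matrix is at most each diagonal entry, so
\[
n\,r_{\cS,n}(\fS)\le\|\Pi_\cC^\perp X_{i_0}\|^2\le\|y_s\|^2=\|X_{i_0}\|^2\prod_l\xi_{j_l}.
\]
Applying \eqref{eq:Psi} to each factor, we conclude that
\[
\ln r_{\cS,n}(\fS)\le\delta-\frac{2}{(1+\delta)n}\Big((1-\delta)L-2s-s\ln\frac1{c_\delta}\Big)
\]
with probability tending to one as $K\to\infty$. Since $s\le L/K$, the two bounds prove the theorem on taking $\delta$ small and then $K$ large. \qed

\section{Auxiliary bounds}

\subsection{Known inequalities}

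The first lemma is the endpoint case of the reverse hypercontractive inequality of \citet{borell1982}; see also \citet{liu2020}.

\begin{lemma}\label{lem:borell}
Let $W,W'$ be independent $\mathcal N(0,I_n)$ vectors, let $f\colon\RR^n\to(0,1]$ be measurable, and let $t\in(0,1)$. Then
\[
\EE_W\ln\EE_{W'}f\big(\sqrt{1-t}\,W+\sqrt t\,W'\big)\ge\frac1t\ln\EE f(W)^t .
\]
\end{lemma}

Part (a) of the next lemma is in \citet[Chapter~4]{vershynin2018}, part (b) is a classical property of the Wishart distribution, and part (c) is in \citet{davidson2001}.

\begin{lemma}\label{lem:standard}
Let $G$ be an $n\times p$ matrix with independent $\mathcal N(0,1)$ entries, where $p\le n$.
\begin{enumerate}
\item[(a)] For $\delta\in(0,1)$, the unit sphere of $\RR^p$ has a $\delta$-net $\mathcal N_p$ with at most $(3/\delta)^p$ points. Every $m\times p$ matrix $A$ satisfies $\|A\|\le(1-\delta)^{-1}\max_{b\in\mathcal N_p}\|Ab\|$. If $\delta<1/2$, it also satisfies $\|A\|\le(1-2\delta)^{-1}\max_{a\in\mathcal N_m,\,b\in\mathcal N_p}a^TAb$.
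\item[(b)] For a fixed unit vector $b$, the reciprocal of $b^T(G^TG)^{-1}b$ has the $\chi^2_{n-p+1}$ distribution.
\item[(c)] For $u\ge0$, all singular values of $G$ lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.
\end{enumerate}
\end{lemma}

\subsection{Consequences for Gaussian designs}

In both lemmas below, $X$ is a Gaussian design, $\cS\in\fS$, $\varepsilon\in(0,1)$, and $\min\{n,L\}\ge Ks$ for a sufficiently large $K$ depending only on $\varepsilon$.

\begin{lemma}\label{lem:angle}
Let $E$ be a fixed subspace of dimension $p\in\{s,s+1\}$, and let $T=T(E)$ be as in \eqref{eq:T}. Then
\[
\EE T\le e^{2(1+\varepsilon)L/n}-1,
\qquad
\Pr\{1+T>e^{2(1+\varepsilon)L/n}\}\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix a competitor $\cC$, and put $m=|\cC\setminus\cS|\le s$. By rotational invariance, the inner maximum in \eqref{eq:T} has the same law as when $\col(X_{\cC\setminus\cS})$ is a coordinate subspace and $E$ is spanned by an $n\times p$ Gaussian matrix. It is therefore distributed as
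\[
\max_{v\ne0}\frac{\|G_1v\|^2}{\|G_2v\|^2}=\|A\|^2,\qquad A=G_1(G_2^TG_2)^{-1/2},
\]
where $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $m\times p$ and $(n-m)\times p$.

For unit vectors $a$ and $b$, Lemma~\ref{lem:standard}(b) shows that $a^TAb$ has the law of $g/(\chi^2_{n-m-p+1})^{1/2}$, with $g\sim\mathcal N(0,1)$ independent of the denominator. Put $\nu=n-2s\le n-m-p+1$. For $x\ge0$,
\[
\Pr\{a^TAb>\sqrt x\}\le\EE e^{-x\chi^2_\nu/2}=(1+x)^{-\nu/2}.
\]
Fix $\delta\in(0,1/2)$, and set $\eta=(1-2\delta)^{-2}$, $\Lambda=L+(2s+1)\ln(3/\delta)$ and $Z=1+T/\eta$. A union bound over the competitors and the nets gives $\Pr\{Z>y\}\le e^\Lambda y^{-\nu/2}$ for $y\ge1$. Hence
\[
\EE Z\le\frac\nu{\nu-2}\,e^{2\Lambda/\nu}\le e^{2(\Lambda+1)/(\nu-2)},
\qquad
\Pr\Big\{\ln Z>\frac{2(\Lambda+\delta L)}\nu\Big\}\le e^{-\delta L}.
\]
By \eqref{eq:convex}, $\EE T\le e^{2\eta(\Lambda+1)/(\nu-2)}-1$ and $\ln(1+T)\le\eta\ln Z$. Both claims follow on taking $\delta$ small and then $K$ large.
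\end{proof}

\begin{lemma}\label{lem:inverse}
For a universal constant $c$,
\[
\text{(a)}\quad n\,\EE\|X_\cS^+\|^2\le1+\varepsilon,
\qquad\qquad
\text{(b)}\quad n\,\EE\max_{\cC\in\fS}\|X^+_{\cS\cup\cC}\|^2\le c\,e^{2(1+\varepsilon)L/n}.
\]
\end{lemma}

\begin{proof}
Let $\mathfrak M$ be a family of column sets of size at most $p$, and suppose first that the columns are not rescaled. We have $\|X_\cM^+\|=\|(X_\cM^TX_\cM)^{-1/2}\|$. Also $\EE(\chi^2_\nu)^{-q}=\prod_{l=1}^q(\nu-2l)^{-1}$ for positive integers $q<\nu/2$. Apply Lemma~\ref{lem:standard}(a) and (b), and bound the maximum of $q$th powers by their sum. For $1\le q<(n-p+1)/2$, this gives
\begin{equation}\label{eq:moment}
\EE\max_{\cM\in\mathfrak M}\|X_\cM^+\|^2\le\frac1{(1-\delta)^2}\left(\frac{|\mathfrak M|\,(3/\delta)^p}{\prod_{l=1}^q(n-p+1-2l)}\right)^{1/q}.
\end{equation}

The same bound holds for the rescaled design $\bar X$. Indeed, $X=\bar XD$, where $D$ is diagonal and independent of $\bar X$, and $\EE D^{-1}=\alpha I_d$ with $\alpha\ge1$. The quantity $\max_\cM\|X_\cM^+\|^2=\max_\cM\|D_\cM^{-1}\bar X_\cM^+\|^2$ is convex in $D^{-1}$. By Jensen's inequality, its conditional mean given $\bar X$ is at least $\max_\cM\|\bar X_\cM^+\|^2$.

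For (a), take $\mathfrak M=\{\cS\}$, $p=s$ and $q=\lceil\sqrt{ns}\,\rceil$. The right side of \eqref{eq:moment} is at most
\[
\frac{(3/\delta)^{1/\sqrt K}}{(1-\delta)^2\,(n-s-2q)},
\]
which is at most $(1+\varepsilon)/n$ for small $\delta$ and large $K$.

For (b), take $\mathfrak M=\{\cS\cup\cC\colon\cC\in\fS\}$, $p=2s$, $\delta=1/2$ and $q=\lfloor(n-2s-1)/2\rfloor$. The product in \eqref{eq:moment} is at least $2^qq!\ge(2q/e)^q$, so the right side is at most $(2e/q)\,6^{2s/q}e^{L/q}$. For large $K$ we have $2q\ge n/(1+\varepsilon)$ and $6^{2s/q}\le2$, which proves (b).
\end{proof}

\end{appendices}
\end{document}
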